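# Adaptive Gradient Sparsification with Near-Optimal Communication: An $\varepsilon^{-5/2}$ Law for $\ell_\infty$-Smooth, $\ell_1$-Regularized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient sparsification (GS) lowers the cost of federated learning (FL) by exchanging only some entries of each gradient. We study how many entries are needed when the losses are nonconvex and the clients' data differ arbitrarily. We consider $N$ clients with exact gradients and nonnegative losses that are $\Lambda$-smooth in the $\ell_\infty$ norm. The average loss at the origin is at most $\Delta$, and the objective may include an $\ell_1$ penalty. Let $s=\Lambda\Delta/\varepsilon^2$. We give a GS algorithm that chooses its sparsity in every round and finds an $\varepsilon$-stationary point in as many rounds as uncompressed proximal gradient descent, up to a logarithm. For $N\le\sqrt s$ it exchanges $\tilde O(\sqrt N\,s^{5/4})$ bits in total, and the model dimension enters only through logarithms. We then prove a lower bound that matches up to logarithms, in high dimension, for a suitable penalty weight and $C\log s\le N\le\sqrt s$. It covers all randomized protocols with arbitrary messages and polynomially many local gradient evaluations. Without a penalty, we show for two clients that the exponent $5/4$ remains optimal within a broad class of GS protocols, although shared random projections do better.

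**Index Terms:** Communication complexity, federated learning, gradient sparsification, lower bounds, nonconvex optimization

## I. Introduction

In federated learning (FL), clients train a common model while keeping their data local [1]. Modern models have so many weights that transmitting a gradient can take longer than computing it. *Gradient sparsification* (GS) addresses this by sending $k$ index–value pairs in place of all $D$ entries.

Han, Wang and Leung [2] argued that $k$ should be adapted during training, and that GS should be designed for non-i.i.d. data and for both directions of communication. They tune $k$ by online learning. Their regret bound rests on an assumed model of how training time depends on $k$, so it does not say how much communication training requires.

The usual convergence theory does not settle this either. It describes top-$k$ selection by the contraction factor $k/D$, and the resulting communication bounds are proportional to $D$. For large models, one would like a bound governed by the curvature of the losses, together with evidence that no other form of compression does better.

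This leaves two questions. 1) Which rule for choosing $k$ minimizes total communication on arbitrary non-i.i.d. data? 2) Can local steps, quantization, sketching or any other protocol improve on it?

We study them for nonconvex, nonnegative, $\ell_\infty$-smooth losses with exact local gradients and a penalty $\lambda\|\mathbf w\|_1$, where $\lambda\ge0$. With $s=\Lambda\Delta/\varepsilon^2$ as in the abstract, our contributions are as follows.

1. We give an explicit rule for $k$: take the smallest power of four for which $k$ entries of the estimated proximal gradient exceed roughly $\varepsilon/\sqrt k$. We combine it with gradient estimates maintained at several resolutions. For every $\lambda\ge0$, the clients then upload $\tilde O(\sqrt N s^{5/4})$ pairs in total (Theorem 1). No similarity between clients is assumed.
2. We prove that every first-order protocol needs $\tilde\Omega(\sqrt N s^{5/4})$ bits, whatever its messages contain (Theorem 2). This holds for a suitable $\lambda>0$, when $D\ge s^{5/4}$, $C\log s\le N\le\sqrt s$, and each client evaluates polynomially many gradients. In this regime, the worst-case communication complexity therefore grows as $\sqrt N\varepsilon^{-5/2}$, up to logarithms.
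3. For $\lambda=0$, two clients and high dimension, we prove an $\tilde\Omega(s^{5/4})$ bound for a class of GS protocols that includes top-$k$, random-$k$ and their error-feedback variants (Theorem 3). Random projections need only $O(s)$ scalars in that case, so the two kinds of compression are polynomially separated.

## II. Related Work

Top-$k$ selection with accumulated errors was analyzed in [3], [4]. Compressing differences of gradients removes the need for similar data, as in MARINA [5] and EF21 [6]. Their nonconvex communication bounds are proportional to $D\varepsilon^{-2}$, and MARINA saves a factor $\sqrt N$ on the uplink. Richtárik, Gasanov and Burlachenko [7] point out that the standard theory of EF21 gives no saving over gradient descent, and they obtain one when each feature occurs at few clients. Rules for varying the sparsity appear in [2], [8]–[10]. To our knowledge, none has a guarantee relative to all protocols.

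Communication sublinear in $D$ is possible under geometric assumptions. Examples are norm-bounded linear prediction with i.i.d. data [11] and shared random projections under a bound on the Hessian trace [12]. We use $\ell_\infty$-smoothness, which also underlies analyses of sign descent and Adam [13], [14].

The nonconvex lower bounds of [15], [16] concern worst-case compressors or random sparsifiers, and do not allow the algorithm to design its messages. The bit lower bounds of [17] allow arbitrary messages, but concern strongly convex problems and grow logarithmically in $1/\varepsilon$. We are not aware of an earlier dimension-free characterization for nonconvex FL with arbitrary messages.

Several ingredients come from elsewhere. The factor $\sqrt N$ is familiar from distributed count tracking [18], whose robustness to adaptive inputs is studied in [19]. Charging steps that end at zero to earlier steps is a device from greedy coordinate descent [20]. Our hard instance uses a chain of hidden directions in the spirit of [21]. The first half of Lemma 6 specializes the distributed data processing inequality of [22], which uses a halving argument from [23]. The new parts are the sparsity rule with its multi-resolution analysis, and a loss that forces many hard estimation problems to be solved in sequence.

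**Roadmap:** Section III defines the problem and the gradient estimator. Section IV gives the rule for $k$ and its cost. Section V presents the lower bounds, and Section VI concludes. All proofs are in the appendix.

## III. Federated Learning with Sparse Messages

### A. Preliminaries

Client $i\in\{1,\dots,N\}$ can evaluate a differentiable loss $F_i:\mathbb R^D\to\mathbb R$ and its gradient. The objective is
$$\Phi(\mathbf w):=F(\mathbf w)+\lambda\|\mathbf w\|_1,\qquad F:=\frac1N\sum_iF_i,\qquad\lambda\ge0 .$$

**Assumption 1 (Losses).** Every $F_i$ is nonnegative and satisfies
$$\|\nabla F_i(\mathbf w)-\nabla F_i(\mathbf w')\|_1\le\Lambda\|\mathbf w-\mathbf w'\|_\infty\quad\text{for all }\mathbf w,\mathbf w'.$$
Also, $F(\mathbf 0)\le\Delta$, and $\nabla F$ is $L$-Lipschitz in the Euclidean norm, where $0<L\le\Lambda$. The numbers $\Lambda,L,\Delta,\lambda$ are known.

The choice $L=\Lambda$ is always valid. As an example, consider a linear predictor whose scalar loss has second derivative at most one in absolute value. Then $\Lambda$ is at most the largest squared $\ell_1$ norm of a feature vector, whatever $D$ is.

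Moving from $\mathbf w$ along $-\operatorname{sign}(\nabla F_i(\mathbf w))$ and using $F_i\ge0$ gives $\|\nabla F_i(\mathbf w)\|_1^2\le2\Lambda F_i(\mathbf w)$. Hence
$$\frac1N\sum_i\|\nabla F_i(\mathbf w)\|_1\le\zeta:=\sqrt{2\Lambda\Delta}\qquad\text{whenever }\Phi(\mathbf w)\le\Delta. \tag{1}$$

**Definition 1 (Stationarity).** Let $\mathbf G(\mathbf w,\mathbf g)$ have entries
$$G_j:=\operatorname{median}\{Lw_j,\ g_j-\lambda,\ g_j+\lambda\}.$$
A point $\mathbf w$ is *$\varepsilon$-stationary* if $\|\mathbf G(\mathbf w,\nabla F(\mathbf w))\|_2\le\varepsilon$.

This is the standard proximal gradient: $\mathbf w-\mathbf G/L$ is the result of a proximal step of size $1/L$. For $\lambda=0$ it equals $\nabla F(\mathbf w)$, and the starting point $\mathbf 0$ can be replaced by any other. Each $G_j$ is $1$-Lipschitz in $g_j$.

We write $s:=\Lambda\Delta/\varepsilon^2$ and assume $s\ge2$. The symbols $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(DNs)$. The algorithm uses the parameters
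$$H:=\lceil\log_4(1000s)\rceil,\quad\varepsilon_0:=\frac{\varepsilon}{\sqrt{8H}},\quad M:=\Big\lfloor\frac{12L\Delta}{\varepsilon_0^2}\Big\rfloor+1,\quad\tau:=\ln\big(20D(H+1)(M+1)\big).$$
Each *level* $h=0,\dots,H$ has a sparsity, a threshold and a grid width:
$$k_h:=4^h,\qquad\gamma_h:=2^{-h}\varepsilon_0,\qquad\rho_h:=\frac{\gamma_h\sqrt N}{12(\tau+1)}.$$

### B. Tracking the Global Gradient at One Level

Let $\mathcal R_h$ round each entry to one of its two neighboring multiples of $\rho_h$, independently and without bias. An entry $x$ becomes nonzero with probability at most $|x|/\rho_h$.

Clients send rounded changes of their gradients. Rounding errors then accumulate, so the server resets a coordinate once it has received $N$ entries for it. A reset costs no more than the uploads that triggered it.

**Algorithm 1: Track$(h)$.** The input of client $i$ is its current gradient $\mathbf g_i$. Each level has its own vectors $\mathbf a_i,\mathbf g_i^{\rm old}$ at the clients and counters $n_j$ at the server, all initially zero.

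1. Client $i$ computes $\mathcal R_h(\mathbf g_i-\mathbf g_i^{\rm old})$, uploads its nonzero entries and adds it to $\mathbf a_i$. It sets $\mathbf g_i^{\rm old}\leftarrow\mathbf g_i$.
2. The server adds to $n_j$ the number of entries just received with index $j$. It announces every $j$ with $n_j\ge N$ and sets those counters to zero.
3. For each announced $j$, client $i$ uploads $\mathcal R_h(g_{ij}-a_{ij})$ and adds it to $a_{ij}$.
4. The server returns $\hat{\mathbf g}:=\frac1N\sum_i\mathbf a_i$.

A call is *accurate* if $\|\hat{\mathbf g}-\frac1N\sum_i\mathbf g_i\|_\infty\le\gamma_h/4$.

**Proposition 1 (Accuracy).** Suppose that each level is called at most $M$ times, with inputs that may depend on all earlier messages. With probability at least $9/10$, every call is accurate.

## IV. An Adaptive Rule to Determine $k$

### A. Procedure

Each round starts at the coarsest level. It consults a finer level only if the current one shows too few large entries.

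**Algorithm 2: FL with adaptive sparsity.** Set $\mathbf w\leftarrow\mathbf 0$ and repeat the following for at most $M$ rounds.

1. Client $i$ computes $\mathbf g_i=\nabla F_i(\mathbf w)$.
2. For $h=0,1,\dots,H$, compute $\hat{\mathbf g}=\text{Track}(h)$ and $\hat{\mathbf G}=\mathbf G(\mathbf w,\hat{\mathbf g})$. Stop at the first level where at least $k_h$ entries satisfy $|\hat G_j|\ge\gamma_h$. If there is no such level, output $\mathbf w$ and terminate.
3. Put $k=k_h$ and $\gamma=\gamma_h$. Let $\mathcal J$ index the $k$ largest values of $|\hat G_j|$. The *reach* of $j\in\mathcal J$ is $r_j=\infty$ if $|\hat g_j|\ge\lambda+\gamma$, and $r_j=|w_j|$ otherwise.
4. Put $\bar t=\max\{\gamma/L,\ k\gamma/(3\Lambda)\}$. Let $t$ be the smaller of $\bar t$ and the $\lceil k/3\rceil$-th largest reach.
5. For $j\in\mathcal J$, set $w_j\leftarrow w_j-\operatorname{sign}(\hat G_j)\min\{t,r_j\}$.

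To keep the model synchronized, the server broadcasts each $j\in\mathcal J$ with two bits: its sign and whether its reach is finite. When $\lambda=0$, all reaches are infinite and the update is a sign step on $k$ coordinates.

### B. Communication Analysis

**Theorem 1.** Let Assumption 1 hold, with any $\lambda\ge0$ and $N\ge1$. With probability at least $4/5$, Algorithm 2 outputs an $\varepsilon$-stationary point and has the following costs.

a) It runs for $O((1+L\Delta/\varepsilon^2)\log s)$ rounds, each with one gradient evaluation per client and $O(\log s)$ exchanges of messages.

b) The selected values of $k$ sum to $O(s\log s)$.

c) All clients together upload $\tilde O(\sqrt N s^{5/4})$ index–value pairs.

d) If $N\le\sqrt s$, total communication in both directions is $\tilde O(\sqrt N s^{5/4})$ bits, even when each broadcast is charged $N$ times.

The exponent comes from two bounds on the cost of the level with sparsity $k$. We describe them without logarithms or the factor $\sqrt N$. The iterates follow a path of $\ell_\infty$ length $O(\Delta/\varepsilon)$, so tracking gradients along the whole path at resolution $\varepsilon/\sqrt k$ costs $s\sqrt k$. On the other hand, the level is consulted only $O(s/k)$ times, and by (1) each call costs $O(\sqrt{sk})$. The level therefore costs
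$$\min\{s\sqrt k,\ s^{3/2}/\sqrt k\},$$
which is largest at $k=\sqrt s$.

*Remark:* The standard guarantee for uncompressed proximal gradient descent is $O(L\Delta/\varepsilon^2)$ rounds of $ND$ uploaded numbers. Algorithm 2 keeps this computation cost up to a logarithm. Once $D$ exceeds $s^{5/4}/\sqrt N$ by a sufficient polylogarithmic factor, its entire run uploads less than one uncompressed round.

## V. Lower Bounds

### A. Protocols with Arbitrary Messages

**Definition 2 (First-order protocol).** The clients share a random string and a public transcript. These determine which client acts next and whether its turn is the last. The acting client may evaluate its own loss and gradient at any points, chosen using everything it has seen. It then appends one bit to the transcript or, in the last turn, outputs a point. On every input, each client makes at most $Q$ evaluations and at most $K$ bits are written.

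A server without data can be simulated from the transcript, so this model charges nothing for the downlink or for the output. It covers local training as in FedAvg, client sampling, sparsification, quantization and sketching.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $L=\Lambda$, $Q\ge1$, and
$$s\ge C\log^4(sQ),\qquad C\log s\le N\le\sqrt s,\qquad D\ge s^{5/4}.$$
There is a penalty weight $\lambda=\Theta\big(\varepsilon s^{-1/4}\sqrt{\log(sQ)}\big)$ for which every first-order protocol that finds an $\varepsilon$-stationary point with probability at least $2/3$, for all losses satisfying Assumption 1, has
$$K\ge\frac{c\,\sqrt N\,s^{5/4}}{\log^4(sQ)}.$$

Algorithm 2, halted if it exceeds the budget of Theorem 1, is a first-order protocol with $Q=O(s\log s)$. Suppose that $N$ lies in the stated range and that $D\ge s^{5/4}$ and $Q\ge Cs\log s$ are polynomial in $s$. Then the communication complexity, in the worst case over $\lambda$ and $L\le\Lambda$, is
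$$\tilde\Theta\Big(\sqrt N\,(\Lambda\Delta)^{5/4}\,\varepsilon^{-5/2}\Big).$$

The hard instance has about $\sqrt s$ stages. In each stage, about $\sqrt s$ useful coordinates are hidden among many on which the clients disagree. Moving the useful coordinates reveals a direction that leads to the next stage. Only one stage's data affect the losses at any point, so all stages can reuse the same smoothness budget.

### B. Sparsification Without a Penalty

Theorem 2 cannot be expected to hold at $\lambda=0$. For a shared random vector $\mathbf u\in\{\pm1\}^D$, the step $-\langle\nabla F,\mathbf u\rangle\mathbf u/\Lambda$ lowers $F$ by at least $\|\nabla F\|_2^2/(2\Lambda)$ in expectation. It needs one scalar from each client, so $O(Ns)$ scalars suffice. This is the random projection idea of [12]. The next result shows that the usual forms of GS cannot reproduce it.

**Definition 3 (GS protocol).** A *GS protocol* evaluates losses and gradients only at points supported on the coordinates transmitted so far, and it outputs such a point. Each client makes at most $Q$ evaluations. Each client also has a tie-breaking order on the coordinates, possibly random but independent of the losses. Two untransmitted coordinates are *tied* for a client if their entries have been equal in all its gradients. A client may transmit a new coordinate only if no coordinate tied with it comes earlier in that client's order. All other information may be shared for free.

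With zero initial memory, this class contains top-$k$, random-$k$ and threshold rules with error feedback, EF21, and the FAB-top-$k$ method of [2], under any schedule for $k$. A uniformly random order realizes rules that treat tied coordinates exchangeably, including the rounding in Algorithm 1.

**Theorem 3.** Let $N=2$, $\lambda=0$, $L=\Lambda$, $Q\ge1$, $s\ge C\log^4(sQ)$ and $D\ge s^{5/4}$. Suppose that a GS protocol finds an $\varepsilon$-stationary point with probability at least $2/3$, for all losses satisfying Assumption 1. Then in the worst case it transmits at least $c\,s^{5/4}/\log^{5/2}(sQ)$ distinct coordinates.

## VI. Conclusion

We have determined, up to logarithms and in the regime of Theorem 2, the worst-case communication complexity of $\ell_1$-regularized nonconvex FL with nonnegative $\ell_\infty$-smooth losses. GS attains it with an explicit rule for $k$, on arbitrary non-i.i.d. data and at a logarithmic increase in computation.

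The upper bound uses exact local gradients, and the optimal cost under minibatch noise remains open. The lower bound for arbitrary messages uses a particular penalty weight, $L=\Lambda$, and at least logarithmically many clients. Finding the complexity for every value of $\lambda$, $L$ and $N$ is another open problem.

## Appendix

### A. Proof of Proposition 1

Fix a level and a coordinate $j$, and list its roundings in time order. For one rounding, let $X$ be its error divided by $\rho_h$, and let $I$ indicate a nonzero result. Given the past, $X$ has mean zero, $|X|\le1$, and $\mathbb EX^2\le q:=\Pr(I=1)$. For $|\omega|\le1/3$,
$$\mathbb Ee^{2\omega X}\le e^{4\omega^2q},\qquad\mathbb Ee^{-8\omega^2I}\le e^{-4\omega^2q}.$$
By Cauchy–Schwarz, $\exp(\omega\sum X-4\omega^2\sum I)$ is a supermartingale, when started at the beginning of the run or of any reset.

Take $\omega=\pm1/(3\sqrt N)$. Apply Ville's inequality and a union bound over the two signs, the levels, the coordinates and the at most $M+1$ starting times. With probability at least $9/10$, all these supermartingales stay below $e^\tau$.

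At the end of a call, $\sum_i(a_{ij}-g_{ij})/\rho_h$ is the sum of the errors $X$ since the beginning of the latest reset, or of the run if there has been no reset. At most $2N$ of those roundings were nonzero. The sum is therefore at most $3\sqrt N(\tau+1)$ in absolute value. Multiplying by $\rho_h/N$ gives $\gamma_h/4$. ∎

### B. Proof of Theorem 1

Write $s_0:=\Lambda\Delta/\varepsilon_0^2=8Hs$. We analyze the run up to and including its first inaccurate call, if there is one. Every step completed in this portion uses an accurate estimate.

**Lemma 1.** Every such step lowers $\Phi$ by at least $\gamma kt/12$. There are fewer than $M$ steps, every iterate has at most $36s_0$ nonzero entries, and
$$\sum t\le12\Delta/\varepsilon_0,\qquad\sum k\le144s_0 .$$

*Proof.* Let $\mathbf v$ be the step and $\mathbf g=\nabla F(\mathbf w)$. Consider $j\in\mathcal J$ with $\hat G_j\ge\gamma$; the other sign is symmetric. If $r_j=\infty$, then $\hat g_j-\lambda\ge\gamma$. Otherwise the median formula gives $w_j\ge\gamma/L$ and $\hat g_j+\lambda\ge\gamma$, and the step does not cross zero. In both cases,
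$$g_jv_j+\lambda(|w_j+v_j|-|w_j|)\le-\tfrac34\gamma|v_j|.$$
This also shows $t\ge\gamma/L$.

At least $k/3$ coordinates move by the full amount $t$, so $\|\mathbf v\|_1\ge kt/3$. If $\bar t=\gamma/L$, then $L\|\mathbf v\|_2^2\le\gamma\|\mathbf v\|_1$. Otherwise $\Lambda\|\mathbf v\|_\infty^2\le tk\gamma/3\le\gamma\|\mathbf v\|_1$. The two smoothness conditions now give
$$\Phi(\mathbf w+\mathbf v)-\Phi(\mathbf w)\le-\tfrac34\gamma\|\mathbf v\|_1+\tfrac12\min\{L\|\mathbf v\|_2^2,\Lambda\|\mathbf v\|_\infty^2\}\le-\frac{\gamma kt}{12}.$$
The decreases sum to at most $\Delta$. Since $k\gamma^2=\varepsilon_0^2$, each is at least $\varepsilon_0^2/(12L)$ and at least $\varepsilon_0t/12$. This bounds the number of steps and $\sum t$.

A step with $t=\bar t$ lowers $\Phi$ by at least $k\varepsilon_0^2/(36\Lambda)$. The values of $k$ in these steps therefore sum to at most $36s_0$. In a step with $t<\bar t$, more than $2k/3$ of the selected coordinates go from nonzero to zero, so the support shrinks by more than $k/3$. The support starts empty. Its size thus never exceeds $36s_0$, and the values of $k$ in steps of the second kind sum to at most $108s_0$. ∎

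**Lemma 2.** If all calls are accurate, the algorithm outputs an $\varepsilon$-stationary point.

*Proof.* By Lemma 1, some round accepts no level. Let $\mathbf G=\mathbf G(\mathbf w,\nabla F(\mathbf w))$ in that round. For every $h$, fewer than $4^h$ entries satisfy $|G_j|\ge\frac54\gamma_h$. In particular, none reaches $\frac54\gamma_0$. For $1\le h\le H$, the entries with $|G_j|\in[\frac54\gamma_h,\frac54\gamma_{h-1})$ contribute at most $\frac{25}4\varepsilon_0^2$ to $\|\mathbf G\|_2^2$.

For the remaining entries, use the support bound and the fact that $|G_j|\le|\nabla_jF(\mathbf w)|$ when $w_j=0$. With (1) and $4^H\ge1000s$,
$$\|\mathbf G\|_2^2\le\tfrac{25}4H\varepsilon_0^2+36s_0\big(\tfrac54\gamma_H\big)^2+\tfrac54\gamma_H\zeta\le(0.79+0.06+0.06)\,\varepsilon^2 .\qquad∎$$

*Proof of Theorem 1.* Correctness and parts a) and b) follow from Proposition 1 and Lemmas 1 and 2.

Let $V_h$ be the sum of $\frac1N\sum_i\|\mathbf g_i-\mathbf g_i^{\rm old}\|_1$ over the calls to level $h$. The first call contributes at most $\zeta$. Smoothness and the bound on $\sum t$ give
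$$V_h\le\zeta+12\varepsilon_0s_0 .$$
Every round that calls level $h$, except the last, selects $k\ge4^h$. By (1), each call contributes at most $2\zeta$, so also
$$V_h\le2\zeta(1+144s_04^{-h}).$$
Both bounds hold on every sample path. Since $\zeta=\varepsilon_0\sqrt{2s_0}$, the expected number of uploads in line 1 of Algorithm 1 is at most
$$\mathbb E\sum_h\frac{NV_h}{\rho_h}\le C\tau\sqrt N\sum_{h=0}^H\Big(2^h\sqrt{s_0}+\min\{2^hs_0,\ 2^{-h}s_0^{3/2}\}\Big)=O\big(\tau\sqrt N s_0^{5/4}\big).$$
By Markov's inequality, ten times this bound holds with probability at least $9/10$. Resets at most double the count, which proves c).

Uploaded values are integer multiples of $\rho_h$. The integers are at most $2N\zeta/\rho_h+1$ in absolute value in line 1. They are at most $M+2$ in line 3, because a client's error grows by at most $\rho_h$ per call. Each pair therefore takes $O(\log(DNs))$ bits.

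Charging a reset announcement $N$ times costs no more, up to a constant factor, than the uploads that caused it. Model updates and message delimiters cost $\tilde O(s)$ bits per client. Since $Ns\le\sqrt Ns^{5/4}$ when $N\le\sqrt s$, part d) follows. ∎

### C. Proof of Theorem 2

We build the instance in normalized units and rescale it at the end. Put
$$p=\lceil C_1\log(sQ)\rceil,\quad m=\lfloor c_1\sqrt s/p\rfloor,\quad\ell=\sqrt m,\quad\beta=\max\Big\{\sqrt{\tfrac{512\ln m}N},\tfrac{12}{\sqrt m}\Big\},\quad n=\lceil\beta m^{3/2}\rceil,$$
where $C_1$ is large and $c_1$ is small. If the constant $C$ in the theorem is large enough, then $m/p$ exceeds any prescribed constant, $\beta\le1/200$, $12m\le n\le m^{3/2}$, and $e^p\ge40mn$.

*Hidden data.* Independently for each stage $b=1,\dots,m$, draw:

- a set $S_b\subseteq[n]$ that contains each index independently with probability $m/n$;
- signs $X^b_{ij}\in\{\pm1\}$ that are independent given $S_b$, with mean $\beta$ for $j\in S_b$ and mean zero otherwise;
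- an independent vector $\boldsymbol\sigma_b$, uniform on the sphere of radius $10$ in $\mathbb R^p$.

Let $c^b_{ij}:=4X^b_{ij}/(\beta m)$, and let $\bar c^b_j$ be its average over clients. Note that $\sum_j|c^b_{ij}|\le8\ell$. Call the data *typical* if, for all $b$ and $j$,
$$m/2\le|S_b|\le2m,\qquad\big|m\bar c^b_j-4\cdot\mathbb 1[j\in S_b]\big|\le\tfrac12 .$$
By the Chernoff and Hoeffding bounds, this has probability at least $0.99$.

*Auxiliary functions.* Fix smooth functions with the following properties.

- $\theta$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $\vartheta(x):=\int_{-\infty}^x\theta$.
- $f_1,f_2$ are nonnegative and nondecreasing. The derivative $f_1'$ is supported in $[\frac12,8]$ and is at least $1$ on $[1,7]$. The derivative $f_2'$ is supported in $[6,32]$ and is at least $1$ on $[7,31]$.
- $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$, $0\le\psi'\le1$, and $\psi'$ has compact support.

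*Losses.* The weights are $\mathbf y_b\in\mathbb R^n$ and $\mathbf z_b\in\mathbb R^p$ for $b\le m$. There are $m(n+p)\le s^{5/4}$ of them, and the losses ignore any further coordinates. Define
$$d_b:=\|\mathbf z_b/\ell-\boldsymbol\sigma_b\|_2,\qquad\chi_b:=\theta(d_b-5)\Big[1-\theta\Big(\tfrac1p\ln\big(1+\textstyle\sum_{a<b}e^{pd_a^2}\big)-2\Big)\Big],$$
$$u_b:=\frac1{|S_b|}\sum_{j\in S_b}\theta(y_{bj})-\frac1n\sum_{j=1}^n\theta(y_{bj}),\qquad P_{ib}:=\sum_{j=1}^nc^b_{ij}\,\ell\,\psi(y_{bj}/\ell),$$
$$Y:=\frac1p\ln\sum_{b,j}2\cosh(py_{bj}),\qquad W:=20\,\vartheta(Y-2),$$
with $u_b:=0$ if $S_b$ is empty. Take $\lambda=2/m$ and
$$F_i:=16m+W+\sum_b\Big[Af_1(d_b)+\vartheta\big(\|\mathbf z_b\|_2/\ell-20\big)\Big]+\sum_b\chi_b\Big[\kappa\,\theta(4u_b-1)f_2(d_b)-P_{ib}\Big]. \tag{2}$$

The constant $A$ is fixed in Lemma 4. The constant $\kappa\in(0,\frac13]$ is chosen so small that, for typical data, every $y$-partial derivative of $\kappa\,\theta(4u_b-1)f_2(d_b)$ is at most $1/(2m)$ in absolute value.

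The factor $\chi_b$ switches stage $b$ on. Its support lies in
$$\{d_b\ge5,\ \ d_a\le\sqrt3\text{ for all }a<b\},$$
so different stages have disjoint supports. Also, $\chi_b=1$ when $d_b\ge6$ and $d_a\le1$ for all $a<b$.

**Lemma 3.** For all data, the losses (2) satisfy Assumption 1 with $\Lambda=L=O(p^2)$ and $\Delta=O(m)$.

*Proof.* We have $|P_{ib}|\le16m$, and at most one $\chi_b$ is nonzero. Hence $F_i\ge0$. Clearly $F_i(\mathbf 0)=O(m)$.

The table bounds each function, its derivative and its Hessian form, up to absolute constants, along directions of $\ell_\infty$ norm at most one.

| Function | Value | First derivative | Second derivative |
|---|---|---|---|
| $W$ | not needed | $1$ | $p$ |
| $\vartheta(\lVert\mathbf z_b\rVert_2/\ell-20)$ | not needed | $\sqrt p/\ell$ | $p/\ell^2$ |
| $f_1(d_b)$, $f_2(d_b)$ | $1$ | $\sqrt p/\ell$ | $p/\ell^2$ |
| $\chi_b$ | $1$ | $\sqrt p/\ell$ | $p^2/\ell^2$ |
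| $\theta(4u_b-1)$ | $1$ | $1$ | $1$ |
| $P_{ib}$ | $\ell^2$ | $\ell$ | $1$ |

These bounds follow from the chain rule and three facts. A direction has Euclidean norm at most $\sqrt p$ on each $\mathbf z_b$. The function $p^{-1}\ln\sum_ae^{px_a}$ has first derivative at most $1$ and second derivative at most $p$ along such directions. The distances $d_a$ with $a<b$ are bounded on the support of $\chi_b$.

The first sum in (2) has $m=\ell^2$ terms, so its Hessian form is $O(p)$. Near any point, at most one term of the second sum is nonzero, and the product rule bounds its Hessian form by $O(p^2)$. Integrating along segments proves the claim. ∎

**Lemma 4.** Let the data be typical and put $\eta:=\kappa/4$. If some $\boldsymbol\xi\in\nabla F(\mathbf w)+\lambda\partial\|\mathbf w\|_1$ has $\|\boldsymbol\xi\|_2\le\eta/\ell$, then $d_b\le1$ for all $b$.

*Proof.* *Step 1: the $y$-coordinates are sparse and bounded.* Let $S$ be the planted set of the stage whose support contains $\mathbf w$, or the empty set if there is no such stage. Let $T$ be the set of all nonzero $y$-coordinates. The derivative $\partial_jW$ is zero or has the sign of $y_j$, and it vanishes outside $T$. For $j\in T$,
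$$\operatorname{sign}(y_j)\,\xi_j\ge|\partial_jW|+\begin{cases}1/m,&j\notin S,\\-3/m,&j\in S.\end{cases}$$
The first case gives $|T\setminus S|\le\eta^2m$, so $|T|\le3m$. Summing over $T$ gives
$$\|\nabla W\|_1\le6+\sqrt{3m}\,\|\boldsymbol\xi\|_2\le7.$$
If $Y\ge3$, then $|\sinh x|\ge\cosh x-1$ would give $\|\nabla W\|_1\ge20(1-2mne^{-3p})\ge10$. Hence $\|\mathbf y\|_\infty\le Y<3$. It follows that $|\frac1N\sum_iP_{ib}|\le41$ for every $b$.

*Step 2: if $\chi_b=1$, then $u_b\ge\frac12$.* Consider $j\in S_b$ with $y_{bj}<1$. Since $\nabla W$ vanishes unless $Y>2$, we have $\partial_jW\le20e^{-p}\le1/(2m)$. By Step 1, $\psi'(y_{bj}/\ell)=1$. Therefore
$$m\xi_j\le-\tfrac72+2+\tfrac12+\tfrac12=-\tfrac12 .$$
There are at most $4\eta^2m$ such indices. Thus $u_b\ge1-8\eta^2-3m/n\ge\frac12$.

*Step 3: no stage is unfinished.* Suppose that $b$ is the first index with $d_b>1$. Let $\mathbf e:=(\mathbf z_b/\ell-\boldsymbol\sigma_b)/d_b$, and consider $\ell\langle\nabla_{\mathbf z_b}F,\mathbf e\rangle$. The radial term $\vartheta(\|\mathbf z_b\|_2/\ell-20)$ makes a nonnegative contribution. This contribution is at least $1/3$ if $d_b>31$.

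If $d_b\le7$, the term $Af_1(d_b)$ contributes at least $A$. A negative contribution can arise only from differentiating one factor $\chi_{b'}$. Its gradient with respect to $\mathbf z_b/\ell$ has Euclidean norm $O(1)$. By Step 1, the bracket it multiplies is $O(1)$ after averaging over clients. Both constants are independent of $A$, so we can fix $A$ to make the total at least $1$.

If $d_b>7$, then $\chi_b=1$, and no factor $\chi_{b'}$ changes under a small change of $\mathbf z_b$. By Step 2, $\theta(4u_b-1)=1$. The term containing $f_2$ contributes at least $\kappa$ if $d_b\le31$, and the radial term does so otherwise.

In both cases $\ell\|\boldsymbol\xi\|_2\ge\kappa-\lambda\ell\sqrt p=\kappa-2\sqrt{p/m}>\eta$, a contradiction. ∎

We now fix the protocol's random string and count its output as one more evaluation point, or *query*. A query is *$b$-critical* if $u_b\ge\frac14$ and $d_a\le2$ for all $a<b$.

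Let $F_i^b$ be obtained from (2) by replacing $\theta(4u_b-1)$ with zero and setting $d_a=\infty$ for all $a\ge b$. It depends only on the data of the stages before $b$ and on the row $X^b_{i\cdot}$. Let *run $b$* be the execution in which client $i$'s queries are answered by $F_i^b$.

**Lemma 5.** There is an event $\mathcal E$ of probability at least $0.99$ on which the following hold.

- For each $b$, the real run agrees with run $b$ up to and including the choice of its first $b$-critical query.
- If the output has $d_m\le2$, then $b$-critical queries occur for all $b$, and their first occurrences are in increasing order of $b$.

*Proof.* For a fixed query, $d_a\le8$ requires the cosine of the angle between $\mathbf z_a$ and $\boldsymbol\sigma_a$ to be at least $0.6$. By the spherical cap bound, this has probability at most $e^{-0.18p}$. Run $b$ is independent of $\boldsymbol\sigma_a$ for $a\ge b$. Let $\mathcal E$ be the event that, for every $b$, all queries of run $b$ have $d_a>8$ for all $a\ge b$. It fails with probability at most $m^2N(Q+1)e^{-0.18p}\le0.01$.

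Consider a query that is not $b$-critical and has $d_a>8$ for all $a\ge b$. Near it, either $\chi_b$ or $\theta(4u_b-1)$ vanishes, so $F_i=F_i^b$ in a neighborhood. Induction over the queries gives the first claim.

On $\mathcal E$, a real query with $d_b\le2$ must therefore come strictly after a $b$-critical query. Applying this for $b=m,m-1,\dots,1$ gives the second claim. ∎

The next lemma bounds the cost of one stage, whose index we omit.

**Lemma 6.** Let $K_0:=\lfloor c_2n/(\beta^2\ln n)\rfloor$ for a small absolute constant $c_2$. Suppose that client $i$ holds $X_{i\cdot}$ and that the clients run a deterministic protocol with a transcript $\Pi$ of at most $K_0$ bits. Each client then names at most $Q+1$ vectors $\boldsymbol\phi\in[0,1]^n$, using $\Pi$ and its own row. With probability at least $9/10$, none of them satisfies
$$\frac1{|S|}\sum_{j\in S}\phi_j-\frac1n\sum_{j=1}^n\phi_j\ge\frac14 . \tag{3}$$

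*Proof.* *Step 1: the transcript says little about $S$.* We follow the method of [22], [23] and measure information in nats. Write $B_j:=\mathbb 1[j\in S]$ and $\alpha:=m/n$. The inputs that produce a transcript $\pi$ form a product set $\prod_iA_i(\pi)$.

Fix $j$ and the values of the other indicators $B_{-j}$. Let the subscript $0$ denote conditioning on these values and on $B_j=0$. Giving $X_{ij}$ mean $\beta$ for the clients in a set $\mathcal I$ multiplies the probability of $\pi$ by
$$R_{\mathcal I}(\pi):=\prod_{i\in\mathcal I}\big(1+\beta\,\mathbb E_0[X_{ij}\mid\pi]\big).$$
Thus $v_{\mathcal I}:=\sqrt{R_{\mathcal I}}$ is a unit vector in $L^2(\Pr_0)$. For disjoint $\mathcal I,\mathcal I'$ we have $\|v_{\mathcal I}-v_{\mathcal I'}\|=\|1-v_{\mathcal I\cup\mathcal I'}\|$.

Take an even number $r$ of disjoint sets. The sum of $\|v_{\mathcal I}-v_{\mathcal I'}\|^2$ over all unordered pairs is at most $r\sum_{\mathcal I}\|1-v_{\mathcal I}\|^2$. Averaging over perfect matchings shows that the sets can be merged in pairs while $\sum_{\mathcal I}\|1-v_{\mathcal I}\|^2$ grows by a factor of at most $r/(r-1)$.

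Start with the singletons, padded with empty sets to a power of two, and merge repeatedly. Put $R:=R_{[N]}$. Since $\prod_{t\ge1}(1-2^{-t})^{-1}<4$,
$$\mathbb E_0(1-\sqrt R)^2\le4\beta^2\sum_i\mathbb E_0\big(\mathbb E_0[X_{ij}\mid\Pi]\big)^2\le8\beta^2I_0(X_{\cdot j};\Pi). \tag{4}$$
The last inequality uses Pinsker's inequality and the independence of the signs.

For the fixed values of $B_{-j}$, the mutual information between $B_j$ and $\Pi$ is
$$\mathbb E_0[\alpha R\ln R-\bar R\ln\bar R],\qquad\bar R:=1-\alpha+\alpha R.$$
If $R\le4$, the integrand is at most $\alpha(R-1)^2$. If $R>4$, it is at most $\alpha R\ln(1/\alpha)$. In both cases it is at most $9\alpha\ln(n)(1-\sqrt R)^2$. Combine this with (4), average over $B_{-j}$, and use $\Pr(B_j=0)\ge\frac12$:
$$I(B_j;\Pi\mid B_{-j})\le144\,\alpha\beta^2\ln(n)\,I(X_{\cdot j};\Pi\mid S).$$
The indicators are independent, and the columns of $X$ are independent given $S$. Hence
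$$I(S;\Pi)\le\sum_jI(B_j;\Pi\mid B_{-j})\le144\,\alpha\beta^2\ln(n)\,I(X;\Pi\mid S)\le144\,c_2m. \tag{5}$$

*Step 2: a client's own row adds little.* Consider only sets with $m/2\le|S|\le2m$, which excludes probability at most $0.01$. For a fixed $\boldsymbol\phi$, Hoeffding's inequality for sampling without replacement shows that such sets satisfying (3) have prior probability at most $e^{-m/16}$.

Given $S$ and $\Pi=\pi$, the row $X_{i\cdot}$ has density at most
$$\Big(\frac{1+\beta}{1-\beta}\Big)^{|S|}\le e^{6\beta m}$$
with respect to the uniform law on $A_i(\pi)$. That uniform law does not depend on $S$.

Let $q(\pi,S)$ be the conditional probability that some named vector satisfies (3). For each fixed $\pi$, its integral over the sets under consideration, with respect to the prior, is at most
$$N(Q+1)e^{6\beta m-m/16}\le N(Q+1)e^{-m/32}.$$
Among these sets, the family $E_\pi:=\{S:q(\pi,S)>0.02\}$ therefore has prior probability at most $e^{-m/64}$. Fano's inequality and (5) give
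$$\Pr(S\in E_\Pi)\le\frac{I(S;\Pi)+\ln2}{m/64}\le0.07$$
for small $c_2$ and large $m$. The three probabilities $0.01$, $0.02$ and $0.07$ sum to $1/10$. ∎

*Proof of Theorem 2.* Take $L=\Lambda=\Theta(p^2)$ as in Lemma 3, with $L\ge1$, and $\varepsilon=\eta/(2\ell)$. For small $c_1$, the normalized instance has $\Lambda\Delta/\varepsilon^2=O(p^2m^2)\le s$. Rescaling the weights and the objective matches the prescribed $\Lambda$ and $\varepsilon$ and keeps $F(\mathbf 0)$ below the prescribed $\Delta$. It preserves the ratio $\lambda/\varepsilon=4/(\eta\sqrt m)$, which gives the stated penalty weight. We may therefore work in normalized units.

Suppose that the data are typical and that the output $\mathbf w$ is $\varepsilon$-stationary. Put $\mathbf w^+:=\mathbf w-\mathbf G/L$. The vector $\mathbf G+\nabla F(\mathbf w^+)-\nabla F(\mathbf w)$ lies in $\nabla F(\mathbf w^+)+\lambda\partial\|\mathbf w^+\|_1$ and has norm at most $2\varepsilon$. Lemma 4 gives $d_m\le1$ at $\mathbf w^+$, and hence $d_m\le2$ at $\mathbf w$.

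Call stage $b$ *cheap* if $\mathcal E$ holds and a $b$-critical query occurs fewer than $K_0$ bits after the first $(b-1)$-critical query. For $b=1$, count from the start of the run. We claim that each stage is cheap with probability at most $1/10$.

Condition on the data of the stages before $b$. These determine run $b-1$ and the transcript $\pi'$ that precedes its first $(b-1)$-critical query. If there is no such query, stage $b$ cannot be cheap. For $b=1$, let $\pi'$ be empty.

Now let the clients use the oracles $F_i^b$, treat $\pi'$ as already written, and continue for at most $K_0$ more bits. This is a protocol on the rows of $X^b$. Each client names the vectors $(\theta(y_{bj}))_j$ from all its queries. If stage $b$ is cheap, Lemma 5 shows that this protocol reproduces the real run through the first $b$-critical query. Some named vector then satisfies (3), so Lemma 6 proves the claim.

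By Markov's inequality, at least half of the stages are cheap with probability at most $1/5$. Suppose that $K<mK_0/2$. For typical data and on $\mathcal E$, Lemma 5 shows that success requires at least half of the stages to be cheap. The success probability is then at most $0.22$ for every random string. Averaging over the string contradicts the assumed guarantee.

Finally, $N\le\sqrt s=O(pm)$ gives $1/\beta=\Omega(\sqrt{N/p})$. Therefore
$$K\ge\frac{mK_0}2=\Omega\Big(\frac{m^{5/2}}{\beta\ln m}\Big)=\Omega\Big(\frac{\sqrt N\,s^{5/4}}{p^4}\Big).\qquad∎$$

### D. Proof of Theorem 3

Keep $p$, $m$ and $\ell$, and put $n=\lceil m^{3/2}\rceil$. For each stage, partition $[n]$ uniformly at random into sets $S_b,U_b,V_b$ with $|S_b|=m$ and $|U_b|=\lfloor n/2\rfloor$. Use (2) with $\lambda=0$, $W=0$ and
$$u_b:=\frac1m\sum_{j\in S_b}\theta(y_{bj}^2),\qquad P_{2b}:=-\frac8m\sum_{j\in U_b}\ell\,\psi(y_{bj}/\ell),\qquad P_{1b}:=\frac8m\sum_{j\in S_b}\psi(y_{bj})-P_{2b}.$$
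Choose $\kappa$ as before. All bounds in the proof of Lemma 3 still hold.

Lemma 4 also remains true. The average of $P_{1b}$ and $P_{2b}$ is $\frac4m\sum_{j\in S_b}\psi(y_{bj})$, which is at most $8$ in absolute value. This replaces Step 1. If $\chi_b=1$, every $j\in S_b$ with $|y_{bj}|<1$ has $\partial_jF\le-3/m$. Hence $u_b\ge1-\eta^2\ge\frac12$, which replaces Step 2. Step 3 is unchanged.

The proof of Lemma 5 uses only the local agreement of $F_i$ with $F_i^b$ and the independence of run $b$ from $\boldsymbol\sigma_a$ for $a\ge b$. Both hold here, even when the clients share all their evaluations. On $\mathcal E$, success therefore requires a $b$-critical query for every $b$. Such a query has at least $m/4$ nonzero coordinates in $S_b$, and all of them must have been transmitted.

An untransmitted coordinate is zero at every query. At $y_{bj}=0$, the partial derivative of $F_1$ is $-8\chi_b/m$ for all $j\in S_b\cup U_b$. That of $F_2$ is zero for all $j\in S_b\cup V_b$. The untransmitted elements of the first set are thus tied for client 1, and those of the second set are tied for client 2.

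Each of these two sets has at least $n/2$ elements, and given either set, $S_b$ is a uniform subset of it. Mark the first $\lfloor n/200\rfloor$ elements of each set in the corresponding client's order. The expected number of marked elements of $S_b$ is at most $m/50$. Call the stage *cheap* if this number is at least $m/4$, which has probability below $1/10$.

In a stage that is not cheap, a $b$-critical query requires an unmarked element of $S_b$ to be transmitted. The tie rule then forces more than $n/200$ coordinates of that stage to be transmitted. With probability at least $4/5$, more than half of the stages are not cheap. A protocol that always transmits at most $mn/400$ coordinates therefore succeeds with probability at most $0.21$. Since $mn=\Omega(s^{5/4}/p^{5/2})$, rescaling as before completes the proof. ∎
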